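# On the Convergence of Subspace Interior Point Methods for Linear and Quadratic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region SQP algorithm of (Boggs, Tolle and Kearsley 1995) solves its subproblems with O3D, an interior point method that minimizes the objective over a three-dimensional cross section of the feasible set and moves 99% of the way to the minimizer. We show that this iteration fails on very ordinary problems when the cross section is spanned by the affine scaling direction, the recentering direction and a standard correction. For a convex quadratic program with bounded feasible set, under a mild condition on a scaling parameter, every nondegenerate vertex with at least three positive multipliers attracts an open set of starting points, whether or not it is optimal. This holds for every fixed steplength, and it extends to any number of corrections, with a correspondingly larger number of positive multipliers.

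We then consider arbitrary rules that keep the recentering direction, have no memory, and see the constraint matrix only through $N$ linear solves per iteration. For every $\alpha$, each such rule with a fixed steplength needs $\Omega(\epsilon^{-\alpha})$ iterations to reach accuracy $\epsilon$ on some linear program with $O(\alpha N)$ constraints.

Finally, we give two modifications that converge for every fixed steplength below one. The first applies to bounded convex quadratic programs with nondegenerate constraints. The second applies to bounded linear programs with arbitrarily degenerate constraints, provided that the objective is not constant on any edge.

**Keywords:** Interior Point Methods, Subspace Optimization, Sequential Quadratic Programming, Global Convergence, Jamming

## 1. Introduction

This paper concerns the convex quadratic program

$$
\begin{array}{ll}
\min\limits_x & q(x)=c^\top x+\tfrac12x^\top Qx\\
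\text{subject to:} & r(x)=b-Ax\ge 0,
\end{array}\tag{1}
$$

where $x\in\mathcal R^n$, $A$ is $m\times n$, and $Q$ is positive semidefinite. We denote the feasible set by $\mathcal P$ and the optimal value by $q^*$.

The main cost of an interior point iteration for (1) is a matrix factorization, after which additional directions are cheap. It is therefore attractive to compute several directions and let the objective choose among their combinations. Given a strictly feasible $x^j$ and a low-dimensional subspace $\mathcal S^j$, one finds

$$
y^j\in\operatorname{argmin}\{q(y):y\in(x^j+\mathcal S^j)\cap\mathcal P\}\tag{2}
$$

and sets

$$
x^{j+1}=x^j+\gamma_j(y^j-x^j),\qquad 0<\gamma_j<1.\tag{3}
$$

This idea was developed for linear programs in (Boggs, Domich, Donaldson and Witzgall 1989) and (Domich, Boggs, Rogers and Witzgall 1991). It was extended to quadratic programs in (Boggs, Domich and Rogers 1996). With three directions and $\gamma_j=0.99$ it is known as O3D.

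In (Boggs, Tolle and Kearsley 1995), O3D is the inner solver of a sequential quadratic programming (SQP) method. It runs until an optimality test is passed or a trust region is left. Those authors outline a convergence proof for exactly solved subproblems, and they expect a similar analysis to cover the truncated ones; see also (Boggs, Kearsley and Tolle 1999). Our purpose is to decide whether the inner iteration converges at all.

There is good reason to think that it should. With the affine scaling direction alone, (2)–(3) converges on nondegenerate linear programs for every fixed steplength below one (Vanderbei, Meketon and Freedman 1986). Without nondegeneracy it converges for steplengths up to $2/3$ (Tsuchiya and Muramatsu 1995), and the counterexample of (Mascarenhas 1997) uses a degenerate problem and steplength $0.999$. Enlarging the subspace can only improve each individual step. Moreover, the plane of the affine scaling and recentering directions contains the steps of the classical polynomial methods (Gonzaga 1991). Those methods, however, select the step by a barrier or potential function. We know of neither a convergence theorem nor a counterexample for selection by (2).

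We show that enlarging the subspace destroys convergence. Near a vertex, the recentering direction points almost directly away from that vertex. Problem (2) is free to use it with a negative coefficient, and so to aim at the vertex. Such a step shrinks all the small slacks in the same proportion, and the next subproblem is then a scaled copy of the last. The result is jamming, which is familiar for feasible direction methods (Wolfe 1972). Here it needs no degeneracy and no special steplength. For example, on a bounded linear program in five or more variables with nondegenerate vertices and a generic objective, at least half of the vertices attract open sets of starting points.

Our negative results concern the iteration (2)–(3) with the recentering direction in the subspace. We make no claim about a particular computer code, which may combine directions differently or add safeguards. Nor do the results contradict SQP theorems that assume sufficiently accurate subproblem solutions.

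Section 2 defines the directions and describes them near a vertex. Section 3 proves the jamming theorem and gives examples, one of which is an SQP iteration. Section 4 proves a lower bound for arbitrary memoryless rules. Section 5 presents the two convergent modifications.

## 2. The search directions and their properties

We write $e$ for a vector of ones and $e_i$ for a coordinate vector. Powers of vectors and the product $\circ$ are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. At a strictly feasible $x$ let

$$
R=\operatorname{diag}r(x),\qquad \phi(x)=-\sum_i\log r_i(x),\qquad H=A^\top R^{-2}A+Q/\beta,
$$

where $\beta=\beta(x)\in(0,\infty]$ is a scaling parameter. For $d\in\mathcal R^n$ and $z\in\mathcal R^m$ define

$$
u(d)=-R^{-1}Ad,\qquad Tz=-H^{-1}A^\top R^{-1}z.
$$

Thus $u(d)$ is the vector of relative changes in the slacks, and $x+d$ is feasible exactly when $u(d)\ge-e$.

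The following directions are modeled on those of the O3D papers cited above. We assume $\nabla q(x)\neq0$, since otherwise $x$ is optimal.

- The *recentering direction* is $d_0=Te=-H^{-1}\nabla\phi(x)$.
- The *affine scaling direction* is, up to sign, $d_1=H^{-1}\nabla q(x)$. We put $v=u(d_1)$. The usual multiplier estimate is $\lambda=R^{-1}v$.
- The *Newton recentering step* is $s=d_0-\kappa d_1$, where $\kappa$ is chosen so that $\nabla q(x)^\top s=0$. With $w=u(s)$, the *higher order corrections* are $d_l=T(w^l)$ for $l\ge2$. They come from the expansion $\nabla\phi(x+ts)=A^\top R^{-1}\sum_l(-t)^lw^l$.
- The *update direction* is $d_u=Te_\ell$, where $\ell$ maximizes $v_i$. Constraint $\ell$ is the first one met along $-d_1$.

A *standard subspace* is generated by $d_0,\dots,d_p$ for some $p\ge1$, with or without $d_u$. The three-dimensional cases are $\operatorname{span}\{d_0,d_1,d_2\}$ and $\operatorname{span}\{d_0,d_1,d_u\}$. We refer to (2)–(3) with either of these as O3D. All of the directions are invariant under affine changes of variables.

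We use two assumptions.

**A1:** $\mathcal P$ is bounded and contains a strictly feasible point.

**A2:** There is a $\beta_0>0$ such that $\beta(x)\ge\beta_0\min_ir_i(x)$.

Assumption A2 allows $\beta$ to be constant, infinite, or of the order of the smallest slack. It is irrelevant when $Q=0$.

Let $\bar x$ be a *nondegenerate* vertex, meaning that exactly $n$ constraints are active there. Number them $1,\dots,n$ and use their slacks as coordinates, as in the boundary analysis of (Megiddo and Shub 1989). Then $\bar x=0$, and the vector of multipliers at the vertex is $\bar\lambda=\nabla q(0)$. The vertex is optimal exactly when $\bar\lambda\ge0$. For $\tau>0$ and $\xi>0$ write

$$
x=\tau\xi,\qquad X=\operatorname{diag}x,\qquad \nu=\bar\lambda\circ\xi,\qquad \bar w=e-\frac{e^\top\nu}{\nu^\top\nu}\,\nu .
$$

**Proposition 1:** Assume A1 and A2. Let $\bar\xi>0$, and suppose that $\bar\nu=\bar\lambda\circ\bar\xi$ has a unique largest component $\bar\nu_\ell$, which is positive. Then, uniformly for $\xi$ near $\bar\xi$, the vectors

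$$
X^{-1}d_0,\quad \tau^{-1}X^{-1}d_1,\quad X^{-1}d_l\ \ (2\le l\le p),\quad X^{-1}d_u
$$

differ by $O(\tau)$ from $e$, $\nu$, $\bar w^{\,l}$ and $e_\ell$, respectively.

**Proof:** The last $m-n$ slacks are bounded away from zero, and A2 gives $1/\beta=O(1/\tau)$. Hence $XHX=I+O(\tau)$. It follows that

$$
X^{-1}Tz=(z_1,\dots,z_n)^\top+O(\tau\|z\|),\qquad X^{-1}d_1=\tau(\nu+O(\tau)).
$$

For any $d$, the first $n$ components of $u(d)$ form $X^{-1}d$, and the others are $O(\tau\|X^{-1}d\|)$. Therefore $v$ is largest at index $\ell$, $\tau\kappa=e^\top\nu/\nu^\top\nu+O(\tau)$, and $w=(\bar w,0)+O(\tau)$. Substitution in the formula for $X^{-1}Tz$ completes the proof. ∎

For a given type of standard subspace, let $G(\nu)$ be the matrix whose columns are these limits. If $e^\top\nu\ne0$, its range consists of the polynomials of degree at most $p$ in $\nu$, together with the multiples of $e_\ell$ if $d_u$ is used.

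**Proposition 2:** In the setting of Proposition 1, suppose that $G(\bar\nu)$ has full column rank and that

$$
\bar\nu^\top z>0\quad\text{for every nonzero } z\ge0 \text{ in the range of } G(\bar\nu).\tag{4}
$$

Then there are $\eta,\bar\tau,C>0$ such that, whenever $\|\xi-\bar\xi\|\le2\eta$ and $\tau\le\bar\tau$, every solution $y$ of (2) at $x=\tau\xi$ satisfies $\|X^{-1}y\|\le C\tau$.

**Proof:** Let $z_-$ denote the negative part of $z$. By (4) and compactness of the unit sphere, there are $L,\sigma>0$ such that $\bar\nu^\top z+L\|z_-\|\ge2\sigma\|z\|$ on the range of $G(\bar\nu)$. Since this matrix has full column rank, Proposition 1 shows that for small $\eta$ and $\bar\tau$,

$$
\nu^\top z+L\|z_-\|\ge\sigma\|z\|\qquad\text{for all } z\in X^{-1}\mathcal S .
$$

Put $\zeta=X^{-1}y\ge0$ and $\tilde e=X^{-1}d_0=e+O(\tau)$. The vector $z=(\zeta-e)+\tilde e$ lies in $X^{-1}\mathcal S$ and equals $\zeta+O(\tau)$. Consequently

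$$
\sigma\|\zeta\|\le\nu^\top\zeta+O(\tau).\tag{5}
$$

For a sufficiently large constant $C_0$, the point $x-(1-C_0\tau)d_0$ is feasible for (2) and has norm $O(\tau^2)$. Thus $q(y)\le q(0)+O(\tau^2)$. By convexity, $q(y)\ge q(0)+\tau\nu^\top\zeta$. Hence $\nu^\top\zeta\le O(\tau)$, and (5) gives the result. ∎

## 3. Convergence to nonoptimal vertices

### 3.1. The jamming theorem

Condition (4) may appear special. In fact it can be met at every vertex with enough positive multipliers, however negative the others are.

**Theorem 1:** Assume A1 and A2, and fix $k\ge2$ and $\bar\gamma\in(0,1)$. Let $\bar x$ be a nondegenerate vertex with at least $k$ positive multipliers. Then every neighborhood of $\bar x$ contains a nonempty open set of strictly feasible points with the following property.

Suppose that (2)–(3) starts in this set, uses at each iteration any standard subspace with at most $k$ generators, and uses any steplengths in $(0,\bar\gamma]$. Then the iterates remain in the neighborhood, and they converge to $\bar x$ if $\sum\gamma_j=\infty$.

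**Proof:** Let the positive multipliers be $\bar\lambda_1,\dots,\bar\lambda_{n_+}$, where $n_+\ge k$. Set $\bar\xi_i=i/\bar\lambda_i$ for $i\le n_+$ and $\bar\xi_i=\epsilon$ for $i>n_+$. Then $\bar\nu=\nu^0+O(\epsilon)$, where

$$
\nu^0=(1,2,\dots,n_+,0,\dots,0)^\top .
$$

Fix a type of standard subspace with at most $k$ generators. We claim that the first $n_+$ rows of $G(\nu^0)$ have full column rank. Without $d_u$, this holds because a nonzero polynomial of degree at most $p$ cannot vanish at $n_+\ge p+1$ points. With $d_u$, we have $\ell=n_+$, and the same argument applies to the first $n_+-1\ge p+1$ points.

Since $G$ is continuous near $\nu^0$, there are $\sigma_0,C_1>0$ such that, for small $\epsilon$, every $z=G(\bar\nu)a\ge0$ satisfies

$$
\bar\nu^\top z\ \ge\ \sum_{i\le n_+}z_i-C_1\epsilon\|a\|\ \ge\ (\sigma_0-C_1\epsilon)\|a\| .
$$

There are only finitely many types of subspace. We may therefore fix $\epsilon$ so that Proposition 2 holds for all of them, with common constants.

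Start at $x^0=\tau_0\xi^0$ with $\|\xi^0-\bar\xi\|<\eta$. Define $\tau_{j+1}=(1-\gamma_j)\tau_j$ and $\xi^j=x^j/\tau_j$. With $\zeta^j=X_j^{-1}y^j$, equation (3) becomes

$$
\xi^{j+1}=\xi^j+\frac{\gamma_j}{1-\gamma_j}\,\xi^j\circ\zeta^j .
$$

As long as Proposition 2 applies, it gives

$$
\|\xi^{j+1}-\xi^j\|\le C_2\gamma_j\tau_j=C_2(\tau_j-\tau_{j+1}),
$$

where $C_2$ depends on $\bar\gamma$ but not on $j$. If $\tau_0<\min\{\bar\tau,\eta/C_2\}$, induction shows that $\|\xi^j-\bar\xi\|\le2\eta$ for all $j$.

The starting points just described form an open set. A smaller bound on $\tau_0$ keeps all iterates in the given neighborhood. Finally, $\tau_j\to0$ when $\sum\gamma_j=\infty$. ∎

The open set is a truncated cone with apex $\bar x$, so it fills a fixed fraction of every small ball about the vertex. For O3D, three positive multipliers suffice.

**Corollary:** Let $Q=0$ and assume A1. Suppose that all vertices are nondegenerate, the objective is not constant on any edge, and $n\ge2k-1$. Then at least half of the vertices have the property in Theorem 1.

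**Proof:** Positive multipliers correspond to edges along which the objective increases. For a simple polytope, the number $h_i$ of vertices with exactly $i$ such edges does not depend on the objective, provided that the objective is not constant on any edge (Ziegler 1995, Section 8.3). Replacing $c$ by $-c$ gives $h_i=h_{n-i}$. Hence

$$
\sum_{i<k}h_i=\sum_{i>n-k}h_i\le\sum_{i\ge k}h_i .\qquad ∎
$$

On the $n$-cube with all $c_i\neq0$, O3D can be trapped by all but at most $1+n+\binom n2$ of the $2^n$ vertices.

### 3.2. Examples on the unit cube

The starting point need not be close to the boundary.

**Proposition 3:** Let $\mathcal P=[0,1]^n$ and $q(x)=c^\top x+\frac\theta2\|x\|^2$ with $\theta\ge0$. Suppose that $c$ has a unique largest component $c_\ell$, with $c_\ell>\max\{0,-\min_ic_i\}$. For a type of standard subspace, let $\mathcal U$ be the span of $e,c,\dots,c^p$, and of $e_\ell$ if $d_u$ is used. Suppose that $c^\top z>0$ for every nonzero $z\ge0$ in $\mathcal U$.

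Then at each $x=\tau e$ with $0<\tau<1/2$, and for any $\beta$, the unique solution of (2) is $y=0$.

**Proof:** At such a point $H$ is a multiple of $I$. Hence $d_0$ is a nonzero multiple of $e$, and $d_1$ is a multiple of $c+\theta\tau e$. The components of $s$ are affine in the $c_i$, so those of $d_l$ are polynomials of degree at most $l$ in the $c_i$. The first constraint met along $-d_1$ is $x_\ell\ge0$, so $d_u$ is a multiple of $e_\ell$.

It follows that $x\in\mathcal S\subset\mathcal U$. The feasible set of (2) therefore contains $0$ and consists of nonnegative vectors of $\mathcal U$. Each nonzero one has $q(y)\ge c^\top y>0$. ∎

**A problem in four variables.** Take $c=(-1,4,9,14)^\top$. The vector $(1,-3,3,-1)$ is orthogonal to $e,c,c^2$, and the vector $(1,-2,1,0)$ is orthogonal to $e,c,e_4$. Adding $5/4$ times the first to $c$, or $3/2$ times the second, gives respectively

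$$
\left(\tfrac14,\tfrac14,\tfrac{51}4,\tfrac{51}4\right)>0,\qquad\left(\tfrac12,1,\tfrac{21}2,14\right)>0 .
$$

Thus Proposition 3 applies to both forms of O3D. With $\theta=0$ and $\gamma_j=0.99$, the iterates from $x^0=0.49\,e$ are exactly $x^j=100^{-j}x^0$. The solution is $(1,0,0,0)$.

**Random objectives.** Let the $c_i$ be independent and uniform on $[-a,1-a]$, where

$$
0<a<(3-\sqrt3)/6\approx0.211 .
$$

We claim that almost surely, for all large $n$, Proposition 3 holds with $\mathcal U=\operatorname{span}\{e,c,c^2,e_\ell\}$.

The condition on $c_\ell$ is clear. If the other condition failed for infinitely many $n$, there would be nonzero polynomials $\pi_n$ of degree at most two with

$$
\pi_n(c_i)\ge0\ \ (i\ne\ell),\qquad\sum_{i\ne\ell}c_i\pi_n(c_i)\le0 .
$$

After normalization, the law of large numbers gives a nonzero limit polynomial $\pi\ge0$ on $[-a,1-a]$ with $\int t\pi(t)\,dt\le0$. The two-point Gauss rule is exact for this integral, and by the choice of $a$ both of its nodes are positive. Hence $\pi$ vanishes at both nodes. Being nonnegative, it has two double zeros, which is impossible.

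So on these linear programs O3D with a fixed steplength, started at $\tau e$ with $\tau<1/2$, converges to the origin. Asymptotically a fraction $a$ of the variables end at the wrong bound.

**The truncated SQP method.** Minimize $f(x)=c^\top x+\|x\|^2$ over $[0,1]^4$, with $c=(-1,4,9,14)^\top$. The objective is strictly convex and the active constraint gradients are always independent. The solution $(\frac12,0,0,0)$ satisfies strict complementarity.

Apply SQP with the exact Hessian from $\tau e$, where $0<\tau<1/2$. Start O3D on each subproblem at the zero step, stop it after finitely many iterations by any rule, and take any steplength in $(0,1]$. Each subproblem is a translate of the original problem. By Proposition 3, all inner and outer iterates lie between $\tau e$ and $0$. Thus $f>0$ at every iterate, while the optimal value is $-1/4$. No merit function or trust region radius can prevent this.

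## 4. A lower bound for general choices of the subspace

One might hope that better directions would remove the difficulty. We now show that, without memory, no bounded number of solves gives an efficient method.

In this section $Q=0$. Write $c=-A^\top g$, so that $q(x)=g^\top r(x)$ up to a constant and $d_1=T(Rg)$.

A *memoryless rule with $N$ solves* works as follows.

1. At iteration $j$ it is given $j$, $g$, $r(x^j)$ and $u(d_0)$.
2. It selects $z_1,\dots,z_N\in\mathcal R^m$ in turn, and after selecting $z_l$ it receives $u(Tz_l)$.
3. It selects a subspace with $d_0\in\mathcal S^j\subset\operatorname{span}\{d_0,Tz_1,\dots,Tz_N\}$.

Each selection may be any measurable function of random numbers and of the information received in the current iteration. The rule has no other access to $A$. Both forms of O3D are such rules with $N=2$.

**Theorem 2:** Let $N$ and $\alpha$ be positive integers and let $m=2(\alpha+2)N+5$. There is a constant $C=C(N,\alpha)$ with the following property.

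For every memoryless rule with $N$ solves, every constant steplength $\gamma\in(0,1)$, every $\epsilon\in(0,1)$ and every $\tau_0\in(0,1/m)$, there is a linear program with $m$ constraints that satisfies A1 and the following.

(a) The objective varies by at most $2$ over $\mathcal P$, and all slacks equal $1/m$ at the analytic center.

(b) From the point whose first $m-1$ slacks equal $\tau_0$, with probability at least $1/2$,

$$
q(x^j)-q^*>\epsilon\qquad\text{for all } j\le\epsilon^{-\alpha}/C .
$$

The starting point can be arbitrarily close to the analytic center. From there, path following needs only $O(\sqrt m\log(m/\epsilon))$ Newton steps (Renegar 1988). The proof uses a random problem whose unexplored part remains random after each query, an idea used for Wishart matrices in (Braverman, Hazan, Simchowitz and Woodworth 2020).

**Proof:** *The problems.* Let $M=(\alpha+2)N+2$, so that $m=2M+1$. Split $\mathcal R^{2M}=E_1\oplus E_2$ into its first and last $M$ coordinates.

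Let $W\subset\mathcal R^{2M}$ be the sum of $\operatorname{span}\{e\}$ and a uniformly distributed $M$-dimensional subspace of $e^\perp$. Let $\Pi$ be the orthogonal projector onto $W$. We take $x\in W$ as the variable and consider

$$
\min\ g^\top x\quad\text{subject to}\quad x\ge0,\quad 1-e^\top x\ge0 .
$$

Here $g_i=1$ on $E_1$ and $g_i=-\epsilon$ on $E_2$, and the last slack has cost zero. The feasible set is a section of a simplex through its barycenter $e/m$. This gives A1 and (a).

Call $W$ *good* if it contains a nonzero vector $z\ge0$ in $E_2$. In that case $q^*\le-\epsilon$. For $W_0=E_1+\operatorname{span}\{e\}$, the projection onto $E_1$ is surjective, and its kernel is spanned by a vector with all $E_2$-components positive. The same holds for all $W$ near $W_0$. Hence $W$ is good with a probability $p_0>0$ that depends only on $M$.

*The solves.* Let $x=\tau e$ with $\tau<1/m$, and put $\mu=\tau/(1-2M\tau)<1$. For $z=(z',z_m)$, the first $2M$ components of $u(Tz)$ form the vector $u\in W$ that minimizes $\|u-z'\|^2+(\mu e^\top u+z_m)^2$. This vector is

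$$
u=\Pi z'-\frac{\mu(\mu e^\top z'+z_m)}{1+2M\mu^2}\,e .\tag{6}
$$

The last component of $u(Tz)$ is $-\mu e^\top u$. So each solve can be simulated by one product with $\Pi$. Taking $z=e$ in (6) shows that $d_0$ is a positive multiple of $e$ that does not depend on $W$.

*One iteration.* Fix $j$ and run the rule at the point $\tau_je$, where $\tau_j=(1-\gamma)^j\tau_0$. Its initial information does not depend on $W$. We condition on its random numbers.

Set $Z_0=\operatorname{span}\{e\}$. At the $l$th solve, choose a unit vector $h_l\perp Z_{l-1}$ such that the queried vector lies in $Z_{l-1}+\operatorname{span}\{h_l\}$. Reveal $\Pi h_l$ and set

$$
Z_l=Z_{l-1}+\operatorname{span}\{h_l,\Pi h_l\}.
$$

The projector maps $Z_l$ into itself and is known there, so this answers the query.

The distribution of $W$ is invariant under rotations that fix all revealed vectors. By induction, given the first $l-1$ answers, $W\cap Z_{l-1}^\perp$ is a uniformly distributed subspace of $Z_{l-1}^\perp$, with dimension $M+1-l$ and codimension $M-l$. Therefore, conditionally,

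$$
\Pi h_l=\rho h_l+\sqrt{\rho(1-\rho)}\,\zeta .
$$

Here $\rho$ has the beta distribution with parameters $(M+1-l)/2$ and $(M-l)/2$. The vector $\zeta$ is an independent uniform unit vector orthogonal to $Z_{l-1}$ and $h_l$.

Let $D=\alpha N$. Since $\dim Z_{l-1}=2l-1$ and $M-2l\ge D$, there is a $D$-dimensional subspace $Y_l\subset E_1$ orthogonal to $Z_{l-1}$ and $h_l$. The projection of $\zeta$ onto $Y_l$ has a bounded density. Also $(\rho(1-\rho))^{-D/2}$ has finite expectation, because $D<M-l$. Hence, for all $t>0$,

$$
\operatorname{Prob}\{\|\operatorname{proj}_{Y_l}\Pi h_l\|\le t\}\le C_1t^{D},\tag{7}
$$

where $C_1$ depends only on $N$ and $\alpha$.

Suppose that none of the $N$ events in (7) occurs. The vectors $e/\|e\|$ and $\Pi h_l/\|\Pi h_l\|$, $1\le l\le N$, are an orthonormal basis of a space $\mathcal U$. By (6), $\mathcal U$ contains $\mathcal S^j$.

Project these basis vectors onto $E_1$. The first projection has length $1/\sqrt2$. Each later one is at distance at least $t$ from the span of its predecessors, since those are orthogonal to $Y_l$. So the singular values of the projection of $\mathcal U$ onto $E_1$ have product at least $t^N/\sqrt2$. All of them are at most one, so each is at least $t^N/\sqrt2$.

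Choose $t^N=2\epsilon\sqrt M$. Then every nonzero $z\ge0$ in $\mathcal U$ satisfies

$$
g^\top z\ge\left(t^N/\sqrt2-\epsilon\sqrt M\right)\|z\|>0 .
$$

Since $e\in\mathcal S^j$, the unique solution of (2) is $y^j=0$, and the next iterate is $\tau_{j+1}e$. By (7), this conclusion fails with probability at most

$$
NC_1(2\epsilon\sqrt M)^\alpha=C_2\epsilon^\alpha .
$$

*Many iterations.* Let $J=\lfloor p_0/(2C_2\epsilon^\alpha)\rfloor$. By the union bound, the probability that $x^j\ne\tau_je$ for some $j\le J$ is at most $p_0/2$. Hence there is a good $W$ for which this probability, now over the random numbers of the rule alone, is at most $1/2$. Since $q(\tau_je)>0$ and $q^*\le-\epsilon$, statement (b) follows. ∎

The absence of memory is essential. Suppose that a path-following iterate $\hat x^j$ is carried along, and that $\hat x^j-x^j$ is included in $\mathcal S^j$. Then

$$
q(x^{j+1})-q^*\le(1-\gamma)(q(x^j)-q^*)+\gamma(q(\hat x^j)-q^*),
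$$

so the subspace method inherits a logarithmic bound. This, however, amounts to running a second algorithm.

## 5. Algorithmic enhancements that restore convergence

We give two changes that keep the subproblem (2) and the 99% step. Both proofs use the inequality

$$
q(x^j)-q(x^{j+1})\ge\gamma_j\delta_j,\qquad\text{where}\quad\delta_j=q(x^j)-q(y^j),\tag{8}
$$

which follows from convexity. Under A1 it implies that $\delta_j\to0$ whenever the steplengths are bounded away from zero.

### 5.1. A different third direction

The update direction is built from a constraint that the iterate is approaching. We use instead a constraint that it ought to leave, following the dropping rule of (Rosen 1960). Let

$$
d_-=Te_{i_*},\qquad\text{where } i_* \text{ minimizes the multiplier estimate } \lambda_i .
$$

This direction costs the same as $d_u$.

**Theorem 3:** Assume A1, and suppose that the active constraint gradients are linearly independent at every point of $\mathcal P$. Let $\beta$ and the steplengths $\gamma_j<1$ be bounded away from zero. If every $\mathcal S^j$ contains $d_1$ and $d_-$, then every limit point of (2)–(3) solves (1).

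**Proof:** Let a subsequence converge to a nonoptimal point $\bar x$ with active set $I$. Choose affine coordinates $x=(x_I,x_F)$ in which $x_I=r_I$. Then

$$
H=\operatorname{diag}(x_I^{-2},0)+K,
$$

where $K$ is positive semidefinite and bounded. Passing to a further subsequence, we have $K\to\bar K$. The block $\bar K_{FF}$ is positive definite because $A$ has rank $n$.

With $X=\operatorname{diag}(x_I,e)$, we have $XHX\to\operatorname{diag}(I,\bar K_{FF})$. Therefore

$$
X^{-1}d_1\to\left(0,\ \bar K_{FF}^{-1}\nabla_Fq(\bar x)\right).
$$

If $\nabla_Fq(\bar x)\ne0$, a fixed small multiple of $-d_1$ is a feasible step and decreases $q$ by a fixed amount. This contradicts $\delta_j\to0$. Hence $\nabla_Fq(\bar x)=0$ and $d_1\to0$.

The equation $Hd_1=\nabla q$ now gives

$$
\lambda_I=\nabla_Iq-(Kd_1)_I\to\nabla_Iq(\bar x),
$$

and the other estimates tend to zero. Since $\bar x$ is not optimal, $\nabla_Iq(\bar x)$ has a negative component. We may therefore assume that $i_*\in I$ is constant and that $\partial_{i_*}q(\bar x)<0$.

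Let $d$ be the multiple of $d_-$ with $d_{i_*}=1$. It minimizes $d^\top Hd$ subject to this normalization. Comparison with the coordinate vector gives

$$
\sum_{i\in I\setminus\{i_*\}}(d_i/x_i)^2+d^\top Kd\le K_{i_*i_*} .
$$

Thus $d_i=O(x_i)$ for $i\in I\setminus\{i_*\}$, and $d$ is bounded. So a fixed small positive multiple of $d$ is a feasible step. Moreover $\nabla q^\top d\to\partial_{i_*}q(\bar x)<0$. This again contradicts $\delta_j\to0$. ∎

In particular, $\operatorname{span}\{d_0,d_1,d_-\}$ gives a convergent three-dimensional method for these problems. It is a memoryless rule, so Theorem 2 still applies to it on degenerate ones.

### 5.2. A single recentering step

Let $Q=0$ and write $\|d\|_x=\|u(d)\|$. We now follow each subspace step by one damped Newton step for $\phi$ on the level set of the objective.

**Algorithm**

1. Choose any subspace $\mathcal S^j$ containing $d_0$ and $d_1$, and solve (2).
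2. Set $\tilde x^j=x^j+\gamma_j(y^j-x^j)$.
3. Compute the Newton recentering step $s$ at $\tilde x^j$, and set $\rho_j=\|s\|_{\tilde x^j}$.
4. Set $x^{j+1}=\tilde x^j+s/(1+\rho_j)$ and return to Step 1.

Affine scaling was combined with centering in (Barnes, Chopra and Jensen 1988). Here the iterates are not kept near the central path. Step 2 can increase $\phi$ by an amount of order $m$, which Step 4 need not recover. The algorithm nevertheless converges, because a step aimed at a vertex does not increase the local potential function used in (Tsuchiya and Muramatsu 1995).

We need two standard facts (Nesterov 2004, Theorems 4.1.12 and 4.1.13). First,

$$
\phi(x^{j+1})\le\phi(\tilde x^j)-\rho_j+\log(1+\rho_j).\tag{9}
$$

Second, if $\rho_j<1$, then $\phi(\tilde x^j)$ exceeds the minimum of $\phi$ on $\{x:c^\top x=c^\top\tilde x^j\}$ by at most $-\rho_j-\log(1-\rho_j)$.

**Theorem 4:** Let $Q=0$, assume A1, and suppose that the objective is not constant on any edge of $\mathcal P$. The vertices may be degenerate. If $0<\underline\gamma\le\gamma_j\le\bar\gamma<1$, then the iterates of the algorithm converge to the optimal vertex, and

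$$
\frac{q(x^{j+1})-q^*}{q(x^j)-q^*}=1-\gamma_j+o(1).
$$

**Proof:** *The iterates converge to a vertex.* The direction $d_1$ maximizes $|c^\top d|/\|d\|_x$, and $x-d_1/\|d_1\|_x$ is feasible. Hence

$$
\delta_j\ge|c^\top d|/\|d\|_{x^j}\qquad\text{for all } d\ne0.\tag{10}
$$

Step 4 does not change $q$, so (8) still holds and $\delta_j\to0$. Suppose that a limit point lay in the relative interior of a face of positive dimension. An edge direction $d$ of that face has $c^\top d\ne0$, and $\|d\|_x$ is bounded near the limit point. This contradicts (10). So all limit points are vertices.

Since $u(s)$ is an orthogonal projection of $e$, we have $\rho_j\le\sqrt m$. Therefore

$$
r(x^{j+1})\ge\frac{r(\tilde x^j)}{1+\sqrt m}\ge\frac{1-\bar\gamma}{1+\sqrt m}\,r(x^j).\tag{11}
$$

If $x^j$ and $x^{j+1}$ tend to two vertices along a subsequence, (11) shows that every constraint active at the second is active at the first. The two vertices are then equal. It follows that $x^j$ converges to a single vertex $\bar x$. By (11), so does $\tilde x^j$.

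Let $I$ be the active set at $\bar x$, and put $h=x^j-\bar x$ and $\Delta_j=c^\top h$. The objective decreases strictly to $q(\bar x)$, so $\Delta_j>0$.

*A lower bound for $\Delta_j$.* Write $h=\sum_lt_lf_l$, where $t_l\ge0$ and the $f_l$ are the unit edge directions at $\bar x$. Let $d=t_lf_l$ be the term with the largest coefficient, so that $t_l$ is of the exact order of $\|h\|$.

Every term contributes a nonnegative amount to each slack in $I$. Thus $0\le u_i(d)\le1$ for $i\in I$, and the other components of $u(d)$ tend to zero. Since $c^\top f_l\ne0$, (8) and (10) give a constant $\sigma>0$ such that, for large $j$,

$$
\Delta_j\ge\underline\gamma\,\delta_j\ge\sigma\|h\| .\tag{12}
$$

*The subspace step.* We have $u_i(h)=1$ for $i\in I$, and $Tu(h)=h$. Therefore $d_0-h=T(e-u(h))$. The vector $e-u(h)$ is bounded and vanishes on $I$, so $d_0-h$ is $H^{-1}$ times a bounded vector.

The active rows of $A$ have rank $n$, so $H^{-1}=O(\|h\|^2)$. Consequently

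$$
\|d_0-h\|=O(\|h\|^2),\qquad\|d_0-h\|_{x^j}=O(\|h\|).
$$

For a large constant $C_0$, the point $x^j-(1-C_0\|h\|)d_0$ is thus feasible for (2) and lies within $O(\|h\|^2)$ of $\bar x$. Using (12), we obtain

$$
\Delta_{j+1}\le(1-\gamma_j+o(1))\,\Delta_j .\tag{13}
$$

*The vertex is optimal.* Suppose not, and define

$$
\Phi(x)=\sum_{i\in I}\log\frac{c^\top(x-\bar x)}{r_i(x)} .
$$

By (12), $\Phi(x^j)$ is bounded below. By (13) and the inequality $r(\tilde x^j)\ge(1-\gamma_j)r(x^j)$,

$$
\Phi(\tilde x^j)\le\Phi(x^j)+o(1).
$$

Consider the points on the segment from an optimal vertex to $x^0$ whose objective values lie in $[q(\bar x),q(x^0)]$. Since $q(\bar x)>q^*$, they form a compact set of strictly feasible points. Hence the minimum of $\phi$ on the level set of $\tilde x^j$ is bounded above, uniformly in $j$. But $\phi(\tilde x^j)\to\infty$, so $\rho_j\ge1/2$ for large $j$.

Step 4 leaves the objective unchanged, and it changes the terms of $\phi$ outside $I$ by $o(1)$. Thus (9) gives

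$$
\Phi(x^{j+1})\le\Phi(x^j)-\left(\tfrac12-\log\tfrac32\right)+o(1).
$$

This contradicts the lower bound on $\Phi(x^j)$, and so $\bar x$ is optimal.

Finally, $q(y^j)\ge q^*$ gives $\Delta_{j+1}\ge(1-\gamma_j)\Delta_j$. Together with (13), this proves the stated rate. ∎

With $\gamma_j=0.99$, the algorithm eventually gains two digits per iteration, even at a degenerate solution. The price is one additional factorization per iteration.

### 5.3. Remaining questions

Theorem 2 does not apply to the algorithm of Section 5.2, because Step 4 moves the iterate off the ray to the vertex. We have not determined whether that algorithm has a polynomial iteration bound. We have also not proved that it converges for quadratic objectives, or for linear objectives that are constant on an edge.

## References

E. R. Barnes, S. Chopra and D. J. Jensen (1988), A polynomial time version of the affine scaling algorithm, Working paper, New York University.

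P. T. Boggs, P. D. Domich, J. R. Donaldson and C. Witzgall (1989), 'Algorithmic enhancements to the method of centers for linear programming problems', *ORSA Journal on Computing* **1**, 159–171.

P. T. Boggs, P. D. Domich and J. E. Rogers (1996), 'An interior point method for general large-scale quadratic programming problems', *Annals of Operations Research* **62**, 419–437.

P. T. Boggs, A. J. Kearsley and J. W. Tolle (1999), 'A global convergence analysis of an algorithm for large-scale nonlinear optimization problems', *SIAM Journal on Optimization* **9**, 833–862.

P. T. Boggs, J. W. Tolle and A. J. Kearsley (1995), On the convergence of a trust region SQP algorithm for nonlinearly constrained optimization problems, National Institute of Standards and Technology.

M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020), 'The gradient complexity of linear regression', *Proceedings of Machine Learning Research* **125**.

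P. D. Domich, P. T. Boggs, J. E. Rogers and C. Witzgall (1991), 'Optimizing over three-dimensional subspaces in an interior-point method for linear programming', *Linear Algebra and its Applications* **152**, 315–342.

C. C. Gonzaga (1991), 'Search directions for interior linear-programming methods', *Algorithmica* **6**, 153–181.

W. F. Mascarenhas (1997), 'The affine scaling algorithm fails for stepsize 0.999', *SIAM Journal on Optimization* **7**, 34–46.

N. Megiddo and M. Shub (1989), 'Boundary behavior of interior point algorithms in linear programming', *Mathematics of Operations Research* **14**, 97–146.

Y. Nesterov (2004), *Introductory Lectures on Convex Optimization*, Kluwer.

J. Renegar (1988), 'A polynomial-time algorithm, based on Newton's method, for linear programming', *Mathematical Programming* **40**, 59–93.

J. B. Rosen (1960), 'The gradient projection method for nonlinear programming. Part I. Linear constraints', *Journal of the Society for Industrial and Applied Mathematics* **8**, 181–217.

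T. Tsuchiya and M. Muramatsu (1995), 'Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems', *SIAM Journal on Optimization* **5**, 525–551.

R. J. Vanderbei, M. S. Meketon and B. A. Freedman (1986), 'A modification of Karmarkar's linear programming algorithm', *Algorithmica* **1**, 395–407.

P. Wolfe (1972), 'On the convergence of gradient methods under constraint', *IBM Journal of Research and Development* **16**, 407–411.

G. M. Ziegler (1995), *Lectures on Polytopes*, Springer.
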